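# Online Subspace De-noising in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online de-noising of points from an unknown k-dimensional subspace, with no feedback and no statistical assumptions. We show that the learner need only pay for the noise seen by a single linear measurement. For every norm, and every loss that is concave in the squared distance, a deterministic algorithm suffers cumulative loss O(kB log Γ). Here B bounds the loss of the noise along any one functional, Γ is a signal-to-noise ratio, and the constant is absolute. The bound is optimal for the squared loss in every norm of sufficient dimension, and for the usual robust losses in the maximum norm. In both cases the optimal batch loss is Θ(kB). For exact recovery from gross errors the logarithm disappears: a polynomial-time online algorithm is within a constant factor of the best batch algorithm on every corruption pattern. We also treat unknown noise levels, unknown losses and switching subspaces.

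## 1 Introduction and Problem Setting

A subspace tracker receives noisy copies of points from an unknown subspace and cleans each point on arrival. Crammer [1] studied this task in the loss bound model. The input is arbitrary, there is no feedback, and the output is compared with the *clean* point. For inputs of length at most R and any orthogonal projection Q, his filters P_t satisfy

$$\sum_t\|P_tx_t-Qx_t\|_2^2\le \operatorname{rank}(Q)R^2+\sum_t\|x_t-Qx_t\|_2^2 .$$

The last term is the loss of a learner that returns its input. The bound therefore leaves open how much noise can be removed. It is also tied to the squared Euclidean distance, under which one gross error can make it useless. We address both issues.

Formally, on round t = 1, …, m the learner receives $x_t=y_t+\nu_t\in\mathbb R^d$ and outputs $\hat y_t$. Let X and Y be the matrices of inputs and of clean points. We fix any norm and write it as

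$$\|v\|=\max_{f\in\mathcal F}|f(v)|,$$

where $\mathcal F$ is a compact set of linear functionals, which we call *sensors*. For the maximum norm the sensors are the coordinates.

The loss is $\ell(\hat y,y)=\psi(\|\hat y-y\|^2)$, where ψ is *admissible*: continuous, concave and nondecreasing on [0, ∞), with ψ(0) = 0. This includes the p-th power of the distance for 0 < p ≤ 2, and the Huber, Cauchy, Tukey and truncated squared losses.

Returning the input costs $\sum_t\max_f\psi(f(\nu_t)^2)$. We measure the noise with the sum and the maximum exchanged. For a matrix Z with columns $z_t$, let

$$\mathcal N(Z)=\max_{f\in\mathcal F}\sum_t\psi\big(f(z_t)^2\big).$$

For k ≥ 1, B > 0 and Γ ≥ 2, we call Y a *(k, B, Γ)-target* for X if

$$\operatorname{rank}Y\le k,\qquad \mathcal N(X-Y)\le B,\qquad \mathcal N(Y/\Gamma)\le B .$$

The last condition always holds for large enough Γ. It says that attenuating the signal by Γ brings it down to the noise level.

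Our first algorithm knows only B, and suffers loss O(kB log Γ) against every target (Theorem 1). The constant does not depend on the norm, the loss, d or m. Theorem 5 gives matching lower bounds and shows that the logarithm is the price of working online. Our second algorithm treats the discontinuous loss that counts inexact outputs. There the price is only a constant factor (Theorems 2, 3 and 6).

Earlier work is of two kinds. The first approximates the *input*, online in the spectral norm [2] or under more general losses [3, 4]. The second recovers clean data under structural assumptions. Robust PCA [5] assumes incoherence, and the method of [6] assumes general position. The robust tracker of [7] assumes incoherence, random coefficients and an initial estimate. Closer to our aim, [8] recovers most of an arbitrary low-rank matrix, in batch and from random entries. Per-coordinate corruption budgets appear in [9]. In Gaussian channels, the causal error is an average of batch errors over signal-to-noise ratios [10], and our logarithm is a worst-case counterpart of this effect.

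Several tools are borrowed. Random weights that turn a loss into a quadratic form are familiar from sketching [11]. Medians taken one functional at a time are used in [12]. Greedy selection by leverage goes back to [13], and determinant potentials are standard in online regression [14]. Lemma 1 is a variant of Lewis's change of density [15], in the fixed-point form of [16, 17]. Section 3 uses the principal partition of a matroid [18], and Section 4 uses Lepski's method [19].

**Notation:** Sensors are row vectors, and $\|\cdot\|_F$ is the Frobenius norm. An admissible ψ is subadditive, and ψ(u)/u is nonincreasing. Hence ψ(cu) ≤ cψ(u) for c ≥ 1, and

$$\ell(a,c)\le 2\ell(a,b)+2\ell(b,c).\tag{1}$$

## 2 Median Algorithm

The algorithm keeps a short list of sensors. It fits the new point by a combination of past points, looking only at the listed sensors, and uses that combination to predict all the others. The past points receive random weights, whose law encodes the loss.

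Set h = 4096B and g(u) = min{1, ψ(u)/h}, which is admissible. There is a random variable w ≥ 0 with

$$\mathbb E\min\{1,wu\}=g(u)\qquad\text{for all }u\ge0.\tag{2}$$

To see this, let π be the measure on (0, ∞) for which π((s, ∞)) is the right derivative of g at s. Then $g(u)=\int\min\{u,s\}\,\pi(ds)$, so the measure $s\,\pi(ds)$ has mass at most one. Draw s from it and put w = 1/s. With the remaining probability put w = 0. For the squared loss w is constant, for a truncated square it takes two values, and for powers p < 2 it has a heavy tail.

Let $w_1,w_2,\dots$ be independent copies of w, and let the rows of A be the listed sensors, with repetitions allowed. On round t define

$$X_w=[\sqrt{w_1}x_1\ \cdots\ \sqrt{w_{t-1}}x_{t-1}],\qquad K=I+X_w^\top A^\top AX_w,\qquad \lambda(f)=fX_wK^{-1}X_w^\top f^\top .$$

The *vote* is $u=X_w\hat c$, where $\hat c$ minimizes

$$q(c)=\|Ax_t-AX_wc\|_2^2+\|c\|_2^2 .$$

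The algorithm, which we call MST for Median-based Subspace Tracker, is given in Fig. 1. It uses only the law of the weights, so it is deterministic.

> **Parameter:** B > 0
> **Initialize:** the list A is empty
> **Loop:** for t = 1, …, m
> 1. While some sensor f has Pr[λ(f) > 1] > 1/4, append it to A.
> 2. Get $x_t$. For each sensor f, let $\mu_f$ be a median of f(u).
> 3. Let $\tilde y$ minimize $\sup_f|f(\tilde y)-\mu_f|$.
> 4. Output $\hat y_t=\tilde y$ if $\ell(\tilde y,x_t)\le4B$, and $\hat y_t=x_t$ otherwise.
>
> **Fig. 1.** The MST algorithm

The medians are bounded by a quantile of ‖u‖. The objective in step 3 is therefore finite, continuous and coercive, and has a minimizer.

The analysis uses only three properties of steps 1 and 2:

- **(P1)** A sensor is appended only if Pr[λ(f) > 1] ≥ 1/8.
- **(P2)** After step 1, every sensor has Pr[λ(f) > 1] ≤ 1/4.
- **(P3)** Each of the events $f(u)\ge\mu_f$ and $f(u)\le\mu_f$ has probability at least 2/5.

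If $\mathcal F$ is finite, we may thus estimate the probabilities, append when an estimate exceeds 3/16, and use sample medians. By Hoeffding's inequality, $O(\log(j|\mathcal F|/\delta))$ fresh weight sequences at the j-th estimation ensure (P1)–(P3) throughout, with probability 1 − δ. Step 3 is a linear program. Given a sampler for w, this implementation takes time polynomial in m, d, $|\mathcal F|$, log Γ and log(1/δ). For a general norm we make no claim of efficiency.

### 2.1 Analysis

We first dominate the norm, on the span of the data, by a Euclidean norm in which the data remain small.

**Lemma 1.** *Let φ be admissible, and let $z_1,\dots,z_m$ span a space V of dimension at most k. Suppose that $\theta=\max_f\sum_t\varphi(f(z_t)^2)<1$. Then there is a linear map $H:V\to\mathbb R^k$ with $\|v\|\le\|Hv\|_2$ on V and $\sum_t\varphi(\|Hz_t\|_2^2)\le k$.*

*Proof.* Discard the zero vectors, choose coordinates on V, and restrict the sensors to V. Take δ > 0 such that $\theta+\delta ff^\top\le1$ for all f. The set

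$$\mathcal K=\{\Sigma\succeq\delta I:\ f\Sigma f^\top\le1\text{ for all }f\}$$

is nonempty and convex. It is compact because the sensors span the dual of V. On $\mathcal K$ define the continuous map

$$T(\Sigma)=\delta I+\sum_t\frac{\varphi(s_t)}{s_t}z_tz_t^\top,\qquad s_t=z_t^\top\Sigma^{-1}z_t .$$

Cauchy–Schwarz gives $f(v)^2\le v^\top\Sigma^{-1}v$ for all v ∈ V. Since φ(s)/s is nonincreasing, $f(z_t)^2\varphi(s_t)/s_t\le\varphi(f(z_t)^2)$. Thus T maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point Σ. There,

$$k\ge\operatorname{Tr}[\Sigma^{-1}T(\Sigma)]\ge\sum_t\varphi(s_t).$$

Take $H=\Sigma^{-1/2}$. ∎

Applying the lemma to φ = ψ/a, with a decreasing to $\mathcal N(Z)$, gives $\sum_t\psi(\|z_t\|^2)\le\operatorname{rank}(Z)\,\mathcal N(Z)$. Two targets Y, Y′ for the same input have $\mathcal N(Y-Y')\le4B$, and so

$$\sum_t\ell(y_t,y_t')\le8kB.\tag{3}$$

A batch learner achieves this bound by returning any target.

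For the online learner we need two potentials, one growing with the list and one with time. The next lemma bounds both.

**Lemma 2.** *If Z = S + E and S has rank at most k, then*

$$\ln\det(I+Z^\top Z)\le2k\ln\Gamma+2\big(\|S\|_F^2/\Gamma^2+\|E\|_F^2\big).$$

*Proof.* We have $Z^\top Z\preceq2S^\top S+2E^\top E$. By monotonicity and concavity of ln det, the left side is at most $\ln\det(I+2S^\top S)+2\|E\|_F^2$. Apply $\ln(1+a)\le2\ln\Gamma+a/\Gamma^2$ to the nonzero eigenvalues a of $2S^\top S$. ∎

From now on fix an input, a (k, B, Γ)-target Y, and a run satisfying (P1)–(P3). All probabilities refer to fresh weights $w_1,\dots,w_m$. Call a sensor *good* if

$$\sum_tw_t\big(f(\nu_t)^2+f(y_t)^2/\Gamma^2\big)\le1/128 .$$

If f is not good, this sum still exceeds 1/128 after each term is truncated at one. By (2), the truncated sum has expectation

$$\sum_tg\big(f(\nu_t)^2+f(y_t)^2/\Gamma^2\big)\le2B/h=1/2048.\tag{4}$$

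By Markov's inequality, each sensor is good with probability at least 15/16. We never need all sensors to be good together, which is why their number does not enter the bound.

**Lemma 3.** *At most 73k ln Γ sensors are appended. In particular, step 1 terminates.*

*Proof.* Let $f_1,\dots,f_n$ be the first n appended sensors, and put $a_j=(\sqrt{w_t}f_j(x_t))_{t\le m}\in\mathbb R^m$. Let G be the set of j for which $f_j$ is good. The matrix determinant lemma gives

$$\Phi:=\ln\det\Big(I+\sum_{j\in G}a_ja_j^\top\Big)=\sum_{j\in G}\ln(1+\lambda_j),$$

where

$$\lambda_j=\max_{c\in\mathbb R^m}\Big\{2a_j^\top c-\|c\|_2^2-\sum_{i\in G,\,i<j}(a_i^\top c)^2\Big\}.$$

Suppose $f_j$ was appended on round t. Restrict c to its first t − 1 coordinates, and extend the sum to all i < j. Neither change increases the maximum, and the result is the value of $\lambda(f_j)$ just before $f_j$ was appended.

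By (P1), with probability at least 1/8 − 1/16 we have both j ∈ G and $\lambda_j>1$. Hence $\mathbb E\Phi\ge n\ln2/16$.

Now split the matrix with rows $a_j^\top$, j ∈ G, into its signal and noise parts. Lemma 2 and the definition of a good sensor give Φ ≤ 2k ln Γ + n/64. Comparing the two bounds proves the claim. ∎

The second potential involves the clean points, so the learner cannot compute it. Apply Lemma 1 with φ = g to the points $y_t/\Gamma$. We obtain H with $\|v\|\le\|Hv\|_2$ on the span of Y, and

$$\sum_tg(\|Hy_t\|_2^2/\Gamma^2)\le k.\tag{5}$$

Let $A_*$ be the final list, put $z_t=(A_*x_t,Hy_t)$, and define

$$\tau_t=z_t^\top\Big(I+\sum_{s<t}w_sz_sz_s^\top\Big)^{-1}z_t=\min_c\Big\{\Big\|z_t-\sum_{s<t}c_s\sqrt{w_s}z_s\Big\|_2^2+\|c\|_2^2\Big\}.\tag{6}$$

Thus $\tau_t$ is small when one short combination of the past explains both the listed readings and the clean point.

**Lemma 4.** $\sum_t\mathbb E\,g(\tau_t)\le10k\ln\Gamma$.

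*Proof.* The weight $w_t$ is independent of $\tau_t$, so (2) gives $\mathbb Eg(\tau_t)=\mathbb E\min\{1,w_t\tau_t\}$.

Write $z_t=(A_*y_t,Hy_t)+(A_*\nu_t,0)$. The first summands span at most k dimensions. Put

$$r_t=\|A_*\nu_t\|_2^2+\frac{\|A_*y_t\|_2^2+\|Hy_t\|_2^2}{\Gamma^2},\qquad L=\{t:w_tr_t\le1\}.$$

Keeping only the indices s ∈ L in (6) cannot decrease $\tau_t$. Using min{1, a} ≤ 2 ln(1 + a), the matrix determinant lemma and Lemma 2, we get

$$\sum_{t\in L}\min\{1,w_t\tau_t\}\le2\ln\det\Big(I+\sum_{t\in L}w_tz_tz_t^\top\Big)\le4k\ln\Gamma+4\sum_{t\in L}w_tr_t .$$

Each round outside L contributes at most one. The sum over all rounds is therefore at most $4k\ln\Gamma+4\sum_t\min\{1,w_tr_t\}$.

By (2), (4), (5) and subadditivity, the last sum has expectation at most n/2048 + k, where n is the length of the list. Lemma 3 and ln Γ ≥ ln 2 complete the proof. ∎

**Lemma 5.** *If on round t the sensor f is good and λ(f) ≤ 1, then $(f(u)-f(y_t))^2\le3\tau_t$.*

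*Proof.* Let $c^*$ attain the minimum in (6), and define $Y_w$ in the same way as $X_w$. Put $\beta=\|H(Y_wc^*-y_t)\|_2$. The current list is part of the final one, so $q(c^*)+\beta^2\le\tau_t$. Decompose

$$f(u)-f(y_t)=fX_w(\hat c-c^*)+f(X_w-Y_w)c^*+f(Y_wc^*-y_t).$$

Since $\hat c$ minimizes q, we have $(\hat c-c^*)^\top K(\hat c-c^*)=q(c^*)-q(\hat c)\le q(c^*)$. In absolute value, the first term is thus at most $\sqrt{\lambda(f)q(c^*)}$. The second is at most $\|c^*\|_2/\sqrt{128}$, because f is good. The third is at most β. The total is at most $1.1\sqrt{q(c^*)}+\beta\le\sqrt{3\tau_t}$. ∎

We can now prove the main result.

**Theorem 1.** *For every norm, every admissible loss, every input and every (k, B, Γ)-target Y, the MST algorithm with parameter B satisfies*

$$\sum_t\ell(\hat y_t,y_t)\le C\,kB\ln\Gamma,$$

*where C is an absolute constant.*

*Proof.* Fix a round t and a sensor f. By (P3), with probability at least 2/5 we have $|f(u)-f(y_t)|\ge|\mu_f-f(y_t)|$. By (P2), the hypotheses of Lemma 5 fail with probability at most 1/4 + 1/16. Hence

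$$\Pr\big[3\tau_t\ge(\mu_f-f(y_t))^2\big]\ge\tfrac25-\tfrac5{16}>\tfrac1{12}.$$

The variable $\tau_t$ does not depend on f. With $\Delta_t=\sup_f|\mu_f-f(y_t)|$, it follows that

$$\mathbb Eg(\tau_t)\ge g(\Delta_t^2/3)/12\ge g(4\Delta_t^2)/144 .$$

Since $y_t$ is a candidate in step 3, $\|\tilde y-y_t\|\le2\Delta_t$.

For step 4, note that $\ell(x_t,y_t)\le B$. If $\tilde y$ is rejected, (1) gives $\ell(\tilde y,y_t)>B$, so the replacement lowers the loss. If it is kept, (1) gives $\ell(\tilde y,y_t)\le10B\le h$. In both cases

$$\ell(\hat y_t,y_t)\le\min\{h,\psi(4\Delta_t^2)\}=h\,g(4\Delta_t^2)\le144h\,\mathbb Eg(\tau_t).$$

Lemma 4 gives the theorem with $C=6\cdot10^6$, which we have not tried to optimize. ∎

Two examples in the maximum norm illustrate the bound. First, suppose each coordinate is hit by one unit spike, on different rounds. Returning the input costs dψ(1), while MST pays O(k log Γ)ψ(1).

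Second, suppose each coordinate has b ≥ 1 outliers of arbitrary size, and other noise of total energy at most bσ². Take ψ(u) = min{1, u/σ²} and B = 2b. If $\|y_t\|\le R$, then on all but $O(kb\log(2+mR/\sigma))$ rounds *every* output coordinate is within σ of its clean value. This holds even if every input point contains outliers.

## 3 Density Based Algorithm

We turn to exact recovery. The data may now lie over any field, and a round is a *mistake* if $\hat y_t\ne y_t$. Attenuation does not reduce this loss, so there is no useful value of Γ. We replace the determinant by a combinatorial potential.

Let Z be a finite list of vectors, and let n(U) be the number of its entries in a subspace U. For an integer a ≥ 1 define

$$\rho_a(Z)=\min_U\{a\dim U+|Z|-n(U)\}.\tag{7}$$

A subspace W is *a-dense* if $n(W)-n(W')\ge a(\dim W-\dim W')$ for every subspace W′ ⊆ W.

**Lemma 6.**

*(i) There is a largest minimizer in (7), denoted $\operatorname{core}_a(Z)$. It is a-dense and contains every a-dense subspace.*

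*(ii) Density is preserved by extending the list, and by applying a linear map to both the list and the subspace. After b < a entries are changed, an a-dense subspace is still (a − b)-dense.*

*(iii) Appending z increases $\rho_a$ by one if $z\notin\operatorname{core}_a(Z)$, and otherwise leaves it unchanged.*

*Proof.* Comparing a minimizer with its subspaces shows that it is a-dense. If U is a minimizer and W is a-dense, then

$$n(U+W)-n(U)\ge n(W)-n(U\cap W)\ge a\big(\dim(U+W)-\dim U\big),$$

so U + W is a minimizer too. Taking U of maximal dimension proves (i).

For (ii), extension is immediate. Let M be linear and W″ ⊆ MW. The codimension of $W'=W\cap M^{-1}W''$ in W equals that of W″ in MW, and M maps $W\setminus W'$ into $MW\setminus W''$. This proves the claim for linear maps. Changing b entries removes at most b of them from any set $W\setminus W'$, and a proper subspace has codimension at least one.

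For (iii), the objective increases by one exactly at the subspaces that miss z. If z is outside the core, these include all minimizers, and the objective is integer-valued. If z is in the core, the value at the core does not change. ∎

By the matroid union theorem, $\rho_a(Z)$ is the largest number of entries that can be covered by a linearly independent sublists, and it is computable with polynomially many rank tests [20, Ch. 42]. The core is spanned by the entries it contains, and (iii) identifies them. The algorithm in Fig. 2, which we call DST for Density-based Subspace Tracker, therefore uses polynomially many field operations.

> **Parameter:** an integer b ≥ 1
> **Initialize:** the set of coordinates J is empty
> **Loop:** for t = 1, …, m
> 1. For each r ∉ J, let $W_r$ be the $\operatorname{core}_{2b}$ of the past inputs restricted to J ∪ {r}.
> 2. If some $W_r$ contains the unit vector $e_r$, add one such r to J and return to step 1.
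> 3. For each r ∉ J, choose a linear functional $\beta_r$ with $v(r)=\beta_r(v|_J)$ for all $v\in W_r$.
> 4. Get $x_t$. Output $x_t(r)$ for r ∈ J, and $\beta_r(x_t|_J)$ for r ∉ J.
>
> **Fig. 2.** The DST algorithm

The functional $\beta_r$ exists because $e_r\notin W_r$. The output has the form $P_tx_t$, where $P_t$ is an idempotent matrix of rank |J| chosen before $x_t$ arrives.

### 3.1 Analysis

**Theorem 2.** *Let Y have rank at most k. Suppose that, outside a set of q exceptional rounds, each coordinate is corrupted at most b times. Then DST makes at most 5kb + 2q mistakes.*

*Proof.* Consider $\rho_{2b}$ of the past inputs restricted to J. It starts at zero and does not decrease when a point arrives. When r is added it rises by at least 2b. Indeed, deleting coordinate r lowers the dimension of the minimizer $W_r$ by one and loses none of its entries. So its final value is at least 2b|J|.

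Taking U in (7) to be the restriction of the span of Y bounds the same value by 2bk + b|J| + q. Hence b|J| ≤ 2kb + q.

Call a round *quiet* if it is not exceptional and has no corruption on the final set J. At most b|J| + q ≤ 2kb + 2q rounds are not quiet.

The list of clean points of the quiet rounds has $\rho_{3b}\le3kb$. By Lemma 6(iii), on all but 3kb quiet rounds, $y_t$ lies in the $\operatorname{core}_{3b}$ of the clean points of the earlier quiet rounds. Consider such a round, and call this core W.

Let J now be the current set, and let r ∉ J. Restricted to J ∪ {r}, the inputs of the earlier quiet rounds differ from their clean points on at most b rounds. By Lemma 6(ii), the restriction of W is 2b-dense for the restricted past inputs. By Lemma 6(i) it lies in $W_r$. Therefore

$$y_t(r)=\beta_r(y_t|_J)=\beta_r(x_t|_J),$$

and the round is not a mistake. ∎

Neither algorithm is told k. For instance, if the subspace moves by exchanging one direction at a time, each exchange adds only 5b to this bound.

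## 4 Adaptation

Without feedback the learner cannot tune a parameter by observing its loss. It can, however, observe how much two learners disagree.

Take learners 0, 1, 2, … and numbers $M_i=2^iM_0>0$. A *master* keeps a level j, initially zero. On each round, its tentative sequence consists of its earlier outputs followed by the current output of learner j. A learner i > j *objects* if the total loss between its own outputs so far and the tentative sequence exceeds $10M_i$. While some learner objects, the master increases j by one. It then returns the output of learner j.

**Lemma 7.** *Let the loss be symmetric and satisfy (1). If every learner i ≥ a has total loss at most $M_i$ against Y, then the master has total loss at most $29M_a$.*

*Proof.* The rounds played at levels below a form a prefix. On the last of them learner a did not object, so by (1) the prefix costs at most $22M_a$. Levels a, a + 1 and a + 2 add at most $7M_a$.

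At level a + 2 the tentative sequence thus has loss at most $29M_a$. Its disagreement with any learner i ≥ a + 3 is at most $58M_a+2M_i<10M_i$, so the level rises no further. ∎

For a set E of positions (coordinate, round), let $c_k(E)$ be the maximum, over sets J of k ≤ d coordinates, of the number of rounds in which E meets J. We write $c_k(X-Y)$ when E is the support of X − Y.

**Theorem 3.** *Each of the following bounds is achieved by one deterministic online learner, simultaneously for all Y of rank at most k.*

*(a) Unknown noise level. Given k, Γ and $B_0>0$, the loss is*
$$O(k\log\Gamma)\cdot\max\{B_0,\ \mathcal N(X-Y),\ \mathcal N(Y/\Gamma)\}.$$

*(b) Unknown loss. Given k, R and $\Gamma=2^n$, if $\|y_t\|\le R$ for all t, then for all admissible ψ at once the loss is*
$$O(k\log^2\Gamma)\cdot\big(\mathcal N(X-Y)+m\,\psi(R^2/\Gamma^2)\big).$$

*(c) Exact recovery. Given only k, the learner makes at most $406\,c_k(X-Y)$ mistakes and uses polynomially many field operations.*

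*Proof.* (a) Apply Lemma 7 to MST with parameters $2^iB_0$, taking $M_i=Ck2^iB_0\ln\Gamma$.

(b) Let $r_j=2^{-j}R$ and $\psi_j(u)=\min\{1,u/r_j^2\}$. For 1 ≤ j ≤ n, run the learner of part (a) with loss $\psi_j$ and $B_0=\Gamma^{-2}$. On a given round call its output $o_j$, and set $o_0=0$. Return $o_i$ for the largest i ≤ n such that $\|o_j-o_{j-1}\|\le3r_j$ for all 1 ≤ j ≤ i.

Say that j *misses* if $\|o_j-y_t\|>r_j$. Index 0 never misses. Let j be the largest index such that none of 0, …, j misses. Then i ≥ j, and the error is at most $r_j+3\sum_{l>j}r_l\le4r_j$. If j < n, this equals $8r_{j+1}$, and j + 1 misses. Writing $m_j$ for the total number of misses of j, the loss is at most

$$16m\,\psi(r_n^2)+64\sum_{j=1}^n\psi(r_j^2)\,m_j .$$

Since $B_0\le\psi_j(r_n^2)$ and $\|y_t\|/\Gamma\le r_n$, part (a) gives

$$m_j=O(k\log\Gamma)\Big(\max_f\sum_t\psi_j(f(\nu_t)^2)+m\,\psi_j(r_n^2)\Big).$$

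Every admissible ψ satisfies $\psi(r_j^2)\psi_j(u)\le\psi(u)$. Summing over j proves the claim.

(c) Let learner 0 return its input. For i ≥ 1, let learner i be DST with $b=2^{i-1}$. Put $M_i=7k2^{i-1}$ and $c=c_k(X-Y)$.

Choose k coordinates greedily, each time covering as many new corrupted rounds as possible. They cover q ≤ c rounds. The gains are nonincreasing, so outside these rounds each coordinate is corrupted at most c/k times. By Theorem 2, learner i ≥ 1 makes at most $M_i$ mistakes whenever $2^{i-1}\ge c/k$.

If c ≥ k, the first such i has $M_i\le14c$, and Lemma 7 gives 406c. If c < k, there are fewer than k corrupted rounds, since any k of them can be covered. Their number is then exactly c, no learner ever objects, and the master makes c mistakes.

Only learners with $10M_i<t$ can object on round t, so O(log m) learners suffice. ∎

We next let the subspace switch at unknown times, with a fresh noise budget after each switch.

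**Theorem 4.** *Suppose the rounds split into S intervals, on each of which Y is a (k, B, Γ)-target. A learner given k, B and Γ can achieve loss O(SkB log Γ).*

*Proof.* Run MST. Start a new run, with $x_t$ as its first point, whenever the inputs of the present run together with $x_t$ have no target. We do not claim that this test is efficient.

A target remains a target on a subinterval. Hence every run has a target, and no two runs start in the same interval. By Theorem 1, the total loss against the targets of the runs is at most CSkB ln Γ.

The runs and the intervals cut time into at most 2S pieces. On each piece, (3) bounds the loss between the run's target and Y by 8kB. Inequality (1) completes the proof. ∎

## 5 Lower Bounds

We use the Dvoretzky–Rogers lemma [21, Sec. 3] in the following form. Every d-dimensional normed space contains ⌊d/2⌋ vectors $e_j$ with $\|e_j\|\ge1/4$ and $\|\sum_jc_je_j\|\le\|c\|_2$ for all c.

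**Theorem 5.** *Let $n=\lfloor\log_2\Gamma\rfloor$ and d ≥ 2k(n + 1). Consider either of the following cases.*

*(a) The norm is arbitrary, ψ(u) = u, and c = 1/128.*

*(b) The sensors are the coordinates, ψ is not identically zero, ψ(u/4) ≤ θψ(u) for some θ < 1 and all small u, and c = (1 − θ)/4.*

*Then for every randomized online learner there is an input with a (k, B, Γ)-target on which the expected loss is at least ckBn. For batch learners the same holds with ckB.*

*Proof.* Take vectors $e_{a,j}$ for 1 ≤ a ≤ k and 0 ≤ j ≤ n. In case (a) they come from the Dvoretzky–Rogers lemma, and in case (b) they are distinct coordinate vectors. With independent uniform signs $\sigma_{a,j}$, put

$$v_a=e_{a,0}+\sum_{j=1}^n\sigma_{a,j}2^{-j}e_{a,j}.$$

The sequence has stages (a, i), 1 ≤ i ≤ n, in lexicographic order. Stage (a, i) consists of q identical rounds with

$$y=\alpha2^iv_a,\qquad \nu=-\alpha\sum_{j=i}^n\sigma_{a,j}2^{i-j}e_{a,j}.$$

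The inputs up to the end of this stage do not depend on $\sigma_{a,i}$. Flipping this sign moves y by $2\alpha e_{a,i}$. Each round therefore has error at least $\alpha\|e_{a,i}\|$ with probability at least 1/2.

In case (a) take q = 1 and α² = B/4. Every sensor satisfies $\sum_{a,j}f(e_{a,j})^2\le1$. Young's convolution inequality gives $\mathcal N(X-Y)\le4\alpha^2=B$. Cauchy–Schwarz gives $\sum_af(v_a)^2\le4/3$, so $\mathcal N(Y/2^n)\le(4/3)^2\alpha^2\le B$. The expected loss is at least knα²/32 = kBn/128.

In case (b) take α so small that the hypothesis holds for u ≤ α² and D = ψ(α²)/(1 − θ) ≤ B. Put q = ⌊B/D⌋. In each coordinate, both the noise and $Y/2^n$ have total loss at most $q\sum_{l\ge0}\psi(4^{-l}\alpha^2)\le qD\le B$. The expected loss is at least knqψ(α²)/2 ≥ (1 − θ)kBn/4.

In both cases some choice of signs attains the expectation. For batch learners use the construction with n = 1, whose input does not depend on the signs at all. ∎

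Case (b) covers all the losses named in Section 1. In both cases, Theorems 1 and 5 and inequality (3) determine the minimax loss. It is **Θ(kB log Γ) online and Θ(kB) in batch**. For the squared loss the constants are the same in all normed spaces. Concatenating independent copies of the construction shows that Theorem 4 is tight as well.

**Theorem 6.** *Fix any set E of positions. Every learner makes at least $c_k(E)/2$ expected mistakes on some instance of rank at most k with corruptions inside E. This holds even if it is given E, the whole input, and a k-dimensional subspace containing the clean points.*

*Proof.* Let J attain $c_k(E)$, give the learner the span of the coordinate vectors in J, and let X = 0. The clean matrix may be zero, or it may be the indicator of E on the rows J. These two matrices differ on $c_k(E)$ rounds, and on each such round any output is wrong for one of them. ∎

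Theorem 3(c) is thus optimal up to a constant for each corruption pattern separately. In the worst case, knowing the subspace, the error locations and the future saves only a constant factor.

Three questions remain. Our algorithms store the past, and it would be useful to know how little memory suffices. For particular pairs of a norm and a non-quadratic loss, the factor k may be improvable, and we do not know whether the ratio between the online and batch losses is then still logarithmic. Finally, losses that grow faster than the square have no representation of the form (2), and need a different method.
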